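# A Square-Root Rule for Jointly Routing and Staffing Strategic Servers under a Stability Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** When servers choose how fast to work, routing and staffing together determine the capacity of a service system. Gopalakrishnan, Doroudi, Ward, and Wierman modeled this by an $M/M/N$ queue with arrival rate $\lambda$ in which identical servers trade idle time against a smooth convex effort cost $c$, subject to the stability constraint that each works faster than $\lambda/N$. For linear staffing and waiting costs, they found the optimal cost up to $o(\lambda)$, considering only idle-time-order-based routing and symmetric equilibria.

We solve the joint routing and staffing problem in the same model up to $O(1)$ as $\lambda\to\infty$, over all non-idling routing policies and all pure Nash equilibria. The manager is assumed to know $c$ and observe the service rates. The solution staffs $\lambda/\hat a$ servers, where $\hat a c'(\hat a)=1$, plus an explicit square-root term. It routes by a capped version of Slowest Server First, under which the pure equilibrium is unique. This lowers the first-order cost, by a factor of $27/4$ when effort cost is linear, and places the system in the quality-and-efficiency-driven regime. Within the idle-time-order-based class, we determine the optimal staffing level for large $\lambda$ to within one server, and exactly outside exponentially short intervals of arrival rates.

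*Key words:* service systems; strategic servers; routing; square-root staffing; Nash equilibrium

## 1. Introduction.

The manager of a service system decides how many servers to employ and how to divide work among them. When service rates are fixed and equal, the answer is classical. Under linear staffing and waiting costs, one should staff the offered load plus a multiple of its square root [3]. The system then operates in the quality-and-efficiency-driven (QED) regime [9], where waits are short and servers are almost always busy.

Human servers, however, adjust their pace to the incentives they face. Gopalakrishnan, Doroudi, Ward, and Wierman [7] captured this by letting each server of an $M/M/N$ queue choose a rate $\mu_i>\lambda/N$ to maximize her fraction of idle time minus an effort cost $c(\mu_i)$. Their main staffing result [7, Theorem 8] concerns symmetric equilibria under idle-time-order-based policies, such as Random and Longest Idle Server First. It identifies a constant $a^\star$ for which the optimal staffing level is $\lambda/a^\star+o(\lambda)$. At this level the servers are idle a fixed fraction of the time, so the system is quality-driven.

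That result leaves two questions open, both raised in the concluding section of [7]. The first is how much can be gained by routing according to service rates, which [7] analyzes for two servers. The second is whether equilibria with unequal rates change the picture. *The goal of this paper is to find the optimal cost, up to a bounded error, when any non-idling routing policy and any pure equilibrium are allowed.*

### 1.1. Contributions of this paper.

We work throughout in the model of [7], including its constraint $\mu_i>\lambda/N$. Routing is non-idling and may depend on the service rates and on $c$. Equilibria are in pure strategies.

*Routing to Strategic Servers (Section 3):* We study Capped Slowest Server First, which favors slower servers but treats all rates at or above a cap as equal. For finite systems, we give explicit conditions under which its only equilibrium has every server working at the cap (Theorem 1). For large systems with square-root safety capacity, we show that no other policy can sustain the same safety capacity with more than a bounded number of servers fewer, even in an asymmetric equilibrium (Theorem 2).

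*Joint Routing and Staffing (Section 4.1):* Let $\hat a$ solve $\hat a c'(\hat a)=1$, and let $c_S$ be the cost per server. Our main result (Theorem 3) is that the optimal cost is
$$
c_S\,\frac{\lambda}{\hat a}+K\sqrt{\frac{\lambda}{\hat a}}+O(1)\qquad\text{as }\lambda\to\infty,
$$
where $K$ is given by an explicit one-dimensional minimization. This cost is attained in the unique equilibrium of Capped Slowest Server First, in the QED regime. Compared with [7, Theorem 8], the leading term is strictly smaller, since $\hat a>a^\star$, and the error falls from $o(\lambda)$ to $O(1)$.

*Staffing under Idle-Time-Order-Based Routing (Section 4.2):* We also sharpen [7, Theorem 8] within its own class of policies (Theorem 4). For large $\lambda$ and $N=O(\lambda)$, there are no asymmetric equilibria. For large $\lambda$, the optimal staffing level is exactly $\lceil\lambda/a^\star\rceil$, except that it may be one lower when $\lambda/a^\star$ exceeds an integer by an exponentially small amount.

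### 1.2. Related work.

Two papers are closest to this one in their study of rate-based routing beyond two servers. Gopalakrishnan [6] compares pooled and dedicated queues when routing probabilities are proportional to a power of the service rate, and relies on numerical methods for the pooled system. Büke, dos Reis, and Platonov [4] develop a mean-field analysis for heterogeneous servers, and characterize limiting asymmetric equilibria under rate-weighted random routing in the quality-driven regime. They also show that the QED regime can be optimal if the servers' discomfort grows fast enough as idleness vanishes. Here utility remains linear in idleness, equilibria are exact equilibria of the finite game, and the optimization is over all non-idling policies.

Other work changes the model. Armony, Roels, and Song [2] study the existence of equilibria without imposing stability in advance. Zhan and Ward [12] optimize staffing, routing, and payments when speed affects quality. Zhong, Gopalakrishnan, and Ward [13] consider finite buffers. For nonstrategic servers, refinements of square-root staffing and their optimality gaps are studied in [10].

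Several of our ideas have precedents. That favoring slow servers encourages speed is an observation of [7]. Allocation rules designed to induce a chosen capacity appear in Cachon and Zhang [5], for two servers who are paid per job. Characterizing sustainable behavior through the harshest available punishment is a standard idea in game theory; see Abreu [1]. The work here lies in evaluating that punishment precisely, and uniformly over routing policies and unequal rates.

## 2. The $M/M/N$ queue with strategic servers.

### 2.1. Model and notation.

Customers arrive in a Poisson stream of rate $\lambda$ and wait in one first-come-first-served queue. Server $i\in\{1,\dots,N\}$ has exponential service times with a rate $\mu_i\in(\lambda/N,\infty)$ of her choice. Service is non-preemptive and non-idling, meaning that nobody waits while a server is free.

A *routing policy* specifies, for each rate vector $\boldsymbol\mu$, how an arriving customer is assigned to an idle server. The choice may be random and may depend on the servers' identities, their rates, and the history of the system. We require that the system have a steady state (a stationary version) for each $\boldsymbol\mu$, to which $\mathbb P$ and $\mathbb E$ refer. The *idle-time-order-based* policies of [7] choose a position in the list of idle servers, ordered by when they became idle, with probabilities that depend only on the set of idle servers.

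Let $Q$ be the number of waiting customers, $\mathcal I$ the set of idle servers, and $I_i=\mathbb P(i\in\mathcal I)$. Server $i$ has utility $I_i-c(\mu_i)$. An *equilibrium* is a pure Nash equilibrium of this game, symmetric or not. The effort cost $c$ is strictly increasing, convex, and three times continuously differentiable on $(0,\infty)$. As in [7], we assume $c'''\ge0$, although this is used only for Theorem 4.

The function $\psi(\mu)=\mu c'(\mu)$ is an increasing bijection of $(0,\infty)$, with $\psi'\ge c'>0$. Define
$$
\hat a=\psi^{-1}(1),\qquad \kappa=\hat a^2c''(\hat a)\ge 0,\qquad n=\lambda/\hat a .
$$
The constant $a^\star$ of [7] is the largest $a$ for which $a(\mu-a)=\mu^3c'(\mu)$ has a solution $\mu>0$. Substituting $u=a/\mu$ gives
$$
a^\star=\max_{0<u<1}u\,\psi^{-1}\big(u(1-u)\big)<\psi^{-1}(1/4)<\hat a. \tag{1}
$$

It is convenient to measure rates relative to the lower bound $a=\lambda/N$. Write
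$$
m_i=1+x_i=\frac{\mu_i}{a},\qquad s=\sum_i x_i,\qquad y=\frac{s}{\sqrt N},\qquad V=\sum_i\Big(x_i-\frac sN\Big)^2 .
$$
We call $y$ the *safety coefficient* of the profile $x\in(0,\infty)^N$, while $V$ measures its asymmetry. After a change of time unit, the arrival rate is $N$ and the service rates are $m_i$. Up to an additive constant, the utility of server $i$ is
$$
I_i-\gamma(x_i),\qquad\text{where }\gamma(t)=c(a(1+t))-c(a).
$$
The function $\gamma$ is convex, with $\gamma(0)=0$ and $\gamma'\ge\psi(a)$ on $[0,\infty)$.

Constants denoted by $C$, or implicit in $O(\cdot)$, may change from line to line. They depend only on the cost parameters and on quantities fixed in the statement at hand. They never depend on $\lambda$, $N$, the rates, or the routing policy.

### 2.2. Properties shared by all routing policies.

The steady state distribution under a general policy has no tractable form. The quantities we need are nevertheless controlled by one number. Let $\pi_k=\mathbb P(Q=0,\,|\mathcal I|=k)$ and $H=\sum_{k=0}^N\pi_k/\pi_0$.

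**Lemma 1.** *The following hold for every routing policy and every profile.*

*(a)* $\sum_i m_iI_i=s$.

*(b)* $\displaystyle \mathbb P(Q=0)=\frac{sH}{sH+N}$ *and* $\displaystyle \mathbb E[Q]=\frac{N(N+s)}{s(sH+N)}$.

*(c)* $\displaystyle H=\sum_{k=0}^N\prod_{j=0}^{k-1}\frac{d_j}{N}$, *where* $d_j=\mathbb E\big[\sum_{l\notin\mathcal I}m_l\,\big|\,Q=0,\,|\mathcal I|=j\big]$.

*(d)* $\displaystyle I_i\ge\frac{m_i}{N+m_i}\,\mathbb P(Q=0)$, *with equality if every customer who finds server $i$ idle is routed to her.*

Part (d) limits how severely a server can be punished. To evaluate it, we estimate $H$. With $\phi$ and $\Phi$ the standard normal density and distribution function, let
$$
G(y)=\frac{\Phi(y)}{\phi(y)}=\int_0^\infty e^{yt-t^2/2}\,dt,\qquad \alpha(y)=\frac1{1+yG(y)},\qquad \beta(y)=\frac{G(y)}{1+yG(y)}.
$$
Here $\alpha$ is the Halfin–Whitt delay probability [9].

**Lemma 2.** *Fix $Y>0$, and let $N$ be large enough. Let $x$ be a profile with $y\le Y$ and $V\le Y$. Let $x'$ equal $x$, or be obtained from $x$ by lowering one coordinate. Then, under every routing policy,*
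$$
G(y)-C\Delta\ \le\ \frac{H(x')}{\sqrt N}\ \le\ G(y)+CN^{-1/2},\qquad \Delta=N^{-1/2}+\sqrt V\,N^{-1/4},
$$
*where $y$ and $V$ are those of $x$.*

## 3. Routing to strategic servers.

### 3.1. Capped Slowest Server First.

With two servers, Slowest Server First has no symmetric equilibrium, because a slight increase in speed earns a jump in idle time [7, Theorem 10]. We keep this incentive below a target rate and remove it above the target.

**Definition 1.** *Capped Slowest Server First with cap $\tau$*, or CSSF$(\tau)$, routes an arriving customer to an idle server with the smallest value of $\min(\mu_i,\tau)$. Ties are broken uniformly at random.

When every rate is at least $\tau$, this is Random routing. The next lemma gives the marginal value of speed in that case.

**Lemma 3.** *Under any idle-time-order-based policy, including Random,*
$$
m_i\frac{\partial I_i}{\partial x_i}=I_i(1-I_i)+\delta_i,\qquad\text{where }\ \delta_i=\frac{m_iI_i}{s}\,\mathbb P(Q>0).
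$$
*Moreover, $\sum_i\delta_i=\mathbb P(Q>0)$ and $\partial I_i/\partial x_i\le 1/4+1/s$.*

In general, CSSF routes by a *ranking* of the servers. Each arrival goes to a highest-ranked idle server, with ties broken uniformly.

**Lemma 4.** *Suppose that routing follows a fixed ranking.*

*(a) Each $I_i$ is continuous in $x$. Raising one coordinate of $x$ by $\delta>0$ raises $\mathbb P(Q=0)$ by an amount in $[0,2\delta]$.*

*(b) Suppose the top rank consists of $k\ge2$ servers with equal rates. If one of them is placed below the other $k-1$, but above all remaining servers, then her idle fraction strictly increases.*

These lemmas let us identify all equilibria. We write $ErlC(N,\rho)$ for the Erlang C delay probability with offered load $\rho$.

**Theorem 1.** *Suppose $N\ge10$ and $\psi(\lambda/N)>1/2$. Let $\tau=(1+\epsilon)\lambda/N$, where $4/N\le\epsilon\le1$, and suppose*
$$
\frac{\epsilon}{1+\epsilon}-\Big(c(\tau)-c\big(\tfrac\lambda N\big)\Big)\ \ge\ \frac1{N+1}\Big(1-\frac{ErlC(N,\lambda/\tau)}{1+\epsilon}\Big). \tag{2}
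$$
*Then $(\tau,\dots,\tau)$ is an equilibrium under CSSF$(\tau)$, and there is no other equilibrium.*

### 3.2. The staffing needed to sustain a given safety capacity.

We now ask how many servers are needed for an equilibrium with safety coefficient $y$. The answer involves the function
$$
z(y)=\frac{(1+\kappa/2)\,y+\beta(y)}{1+\kappa}. \tag{3}
$$

**Theorem 2.** *Fix $Y,Z>0$. There is a constant $C$ such that the following hold for all large enough $\lambda$ and all $N\le n+Z\sqrt n$.*

*(i) Every equilibrium of every routing policy satisfies $y\le C$, $V\le C$, and*
$$
N\ge n+z(y)\sqrt n-C .
$$

*(ii) Suppose $4/\sqrt N\le y\le Y$ and $N\ge n+z(y)\sqrt n+C$. Let $\tau=(\lambda/N)(1+y/\sqrt N)$. Then $(\tau,\dots,\tau)$ is the unique equilibrium under CSSF$(\tau)$.*

The term $\beta(y)$ in (3) comes from Lemma 1(d). A server who slows down keeps an idle fraction of at least about $y\beta(y)/N$, whatever the manager does. This is of the same order as her net gain from working at the cap, so it affects the square-root term.

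Asymmetry could help the manager by making punishment more severe. On the scale of $z$, Lemma 2 bounds this benefit by a multiple of $\sqrt V N^{-1/4}$, while convexity imposes a loss proportional to $V$. The net benefit is at most $O(N^{-1/2})$, which amounts to a bounded number of servers.

Theorem 2 also locates the point at which equilibria first appear.

**Corollary 1.** *As $\lambda\to\infty$, the smallest $N$ for which some routing policy has an equilibrium is*
$$
n+\frac{\sqrt{\pi/2}}{1+\kappa}\,\sqrt n+O(1).
$$

## 4. Staffing strategic servers.

We use the cost structure of [3] and [7]. Let $c_S>0$ and $\overline w>0$ be the unit costs of staffing and waiting, and let $\overline W$ be the mean wait. By Little's law, the total cost is
$$
c_SN+\overline w\,\lambda\overline W=c_SN+\overline w\,\mathbb E[Q].
$$

### 4.1. A jointly optimal routing and staffing policy.

Let $\mathcal C^{opt,\lambda}$ be the infimum of this cost over all staffing levels, all routing policies, and all equilibria of the resulting game. This benchmark lets the manager choose among equilibria. Define
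$$
K=\min_{y>0}\Big\{c_S\,z(y)+\overline w\,\frac{\alpha(y)}{y}\Big\}, \tag{4}
$$
and let $\hat y$ be a minimizer. One exists because the expression is continuous and diverges as $y\to0$ and as $y\to\infty$.

**Theorem 3.** *In the model of Section 2.1,*
$$
\mathcal C^{opt,\lambda}=c_S\,n+K\sqrt n+O(1)\qquad\text{as }\lambda\to\infty,\quad\text{where } n=\lambda/\hat a.
$$
*Furthermore, there is a constant $b$ for which the choice*
$$
N^\lambda=\big\lceil n+z(\hat y)\sqrt n+b\big\rceil,\qquad \tau^\lambda=\frac{\lambda}{N^\lambda}\Big(1+\frac{\hat y}{\sqrt{N^\lambda}}\Big)
$$
*has the following properties.*

*(i) For all large enough $\lambda$, CSSF$(\tau^\lambda)$ with $N^\lambda$ servers has exactly one equilibrium, in which every server works at rate $\tau^\lambda$.*

*(ii) The cost in this equilibrium is $\mathcal C^{opt,\lambda}+O(1)$.*

*(iii) The system is in the QED regime: $N^\lambda=\lambda/\tau^\lambda+\hat y\sqrt{\lambda/\tau^\lambda}+O(1)$, and the delay probability tends to $\alpha(\hat y)\in(0,1)$.*

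Thus the freedom to select an equilibrium, or to treat servers unequally, is worth at most a constant. In the equilibrium of Theorem 3, customers are routed at random and all servers have the same workload. The priority rule takes effect only if someone falls below the cap.

### 4.2. Optimal staffing under idle-time-order-based routing.

A manager who cannot use service rates for routing may be confined to the class studied in [7]. Within that class, the optimum can be found almost exactly.

**Theorem 4.** *Consider any idle-time-order-based policy, and fix $L>1/a^\star$. There is $\eta>0$ such that the following hold for all large enough $\lambda$.*

*(i) If $N\le L\lambda$, then every equilibrium is symmetric and has $\mathbb E[Q]\le e^{-\eta\lambda}$.*

*(ii) An equilibrium exists if $\lambda/a^\star\le N\le L\lambda$. None exists if $N<\lambda/a^\star-e^{-\eta\lambda}$.*

*(iii) A staffing level $N$ that minimizes cost over all staffing levels and equilibria satisfies*
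$$
\lambda/a^\star-e^{-\eta\lambda}\le N\le\lceil\lambda/a^\star\rceil .
$$

The authors of [7] expected asymmetric equilibria to exist. Part (i) rules them out for these policies in large systems with $N=O(\lambda)$. Part (ii) settles the range $-3\le N-\lambda/a^\star<0$ left open after [7, Theorem 7], apart from an exponentially short interval.

### 4.3. Contrasting the staffing rules.

By Theorems 3 and 4, restricting routing to the idle-time-order-based class multiplies the optimal cost by a factor tending to $\hat a/a^\star>1$. For $c(\mu)=c_E\mu^p$, we have $\hat a=(c_Ep)^{-1/p}$ and $\kappa=p-1$. The maximum in (1) is attained at $u=(p+1)/(p+2)$, so
$$
\frac{\hat a}{a^\star}=\frac{p+2}{p+1}\left(\frac{(p+2)^2}{p+1}\right)^{1/p}.
$$
For linear, quadratic, and cubic effort costs, this ratio is $6.75$, about $3.08$, and about $2.30$, respectively.

The comparison with nonstrategic servers is also simple. The classical safety coefficient minimizes $c_Sy+\overline w\alpha(y)/y$ [3]. In (4), strategic behavior replaces $y$ by $z(y)$ in the staffing term.

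## 5. Concluding remarks.

In the model of [7], the need for a quality-driven system comes from the restriction on routing. Once routing may respond to service rates, a square-root rule is optimal up to a bounded cost.

This conclusion depends on the constraint $\mu_i>\lambda/N$, which limits the effort a server can save by slowing down. If arbitrarily low rates were allowed, every equilibrium would satisfy $I_i\ge c(\mu_i)-c(0+)$. Servers working at rates bounded away from zero would then need non-negligible idle time. Also, as in [7], the cost $c_S$ does not depend on how hard the servers work, and a wage that compensates for effort would lead to a different optimization problem.

We have not treated policies that hold customers while servers are idle, or mixed equilibria. It would also be useful to know how much of the saving remains when the manager must estimate the service rates from data.

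# Technical Appendix

The proofs follow the order of the statements and use the normalized units of Section 2.1.

## PROOFS FROM SECTION 2

### Proof of Lemma 1.

In steady state, the number in system crosses each level upward and downward at equal rates. Therefore
$$
N\pi_{k+1}=d_k\pi_k\quad(0\le k<N),\qquad \mathbb P(Q=q)=\pi_0\Big(\frac N{N+s}\Big)^q\quad(q\ge1).
$$
In particular, all levels have positive probability. The first relation gives (c). The second gives $\mathbb P(Q>0)=\pi_0N/s$ and $\mathbb E[Q]=\pi_0N(N+s)/s^2$. Since $\mathbb P(Q=0)=\pi_0H$, normalization yields $1/\pi_0=H+N/s$, and (b) follows.

The departure rate $\sum_im_i(1-I_i)$ equals the arrival rate $N$, which is (a).

Server $i$ becomes idle exactly when she completes a service while $Q=0$. This happens at rate $m_i(\mathbb P(Q=0)-I_i)$. She ceases to be idle at rate at most $NI_i$, with equality if she receives every customer who finds her idle. The two rates are equal, which gives (d). ∎

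### Proof of Lemma 2.

Let $i$ be the lowered coordinate, or any coordinate if $x'=x$. When $|\mathcal I|=j$, the total rate of the busy servers under $x'$ is $N-j+s-\theta$, where $\theta=s-\sum_{l\notin\mathcal I}x_l'$. By the Cauchy–Schwarz inequality,
$$
0\le\theta\le\sum_{l\in\mathcal I\cup\{i\}}x_l\le (j+1)\frac sN+\sqrt{(j+1)V}.
$$
Hence $d_j/N=1+u_j$, where $u_j=(s-j-\theta_j)/N$ and $\theta_j$ lies between $0$ and the last expression. Let $p_k=\prod_{j<k}(1+u_j)$ and $t=k/\sqrt N$. Then $H(x')=\sum_{k=0}^Np_k$, and
$$
\sum_{j<k}\frac{s-j}{N}=yt-\frac{t^2}2+\frac{t}{2\sqrt N}. \tag{5}
$$
For $0\le v\le Y+1$, the function $e^{vt-t^2/2}$ has total variation at most $C$ on $[0,\infty)$. Therefore
$$
\Big|\sum_{k\ge0}e^{vt-t^2/2}-\sqrt N\,G(v)\Big|\le C. \tag{6}
$$

For the upper bound, $1+u\le e^u$ and (5) give $p_k\le e^{vt-t^2/2}$ with $v=y+1/(2\sqrt N)$. Since $G$ is Lipschitz on bounded intervals, (6) gives $H(x')\le\sqrt NG(y)+C$.

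For the lower bound, take $k\le N/4$. For large $N$ and all $j<k$, we have $u_j\ge-1/2$, so $\log(1+u_j)\ge u_j-u_j^2$. Also $\theta_j\le C(j+1)$, so $|u_j|\le C(1+t)/\sqrt N$. It follows that
$$
\sum_{j<k}u_j^2\le \frac{Ct(1+t)^2}{\sqrt N},\qquad \sum_{j<k}\frac{\theta_j}N\le\frac{yt^2}{\sqrt N}+t^{3/2}\sqrt V\,N^{-1/4}.
$$
Together with (5) and $e^{-w}\ge 1-w$, these bounds give
$$
p_k\ge e^{yt-t^2/2}\big(1-C(1+t)^3\Delta\big).
$$
Now sum over $k\le N/4$. The terms with $k>N/4$ contribute $O(1)$ to the sum in (6), and $\sum_{k\ge0}(1+t)^3e^{yt-t^2/2}\le C\sqrt N$. Thus $H(x')\ge\sqrt N(G(y)-C\Delta)$. ∎

## PROOFS FROM SECTION 3

### Proof of Lemma 3.

By [7, Theorem 9], under an idle-time-order-based policy each ordering of a set $S$ of idle servers has probability $\pi_0\prod_{l\in S}(m_l/N)$. For Random routing, the resulting distribution goes back to Gumbel [8]. Hence
$$
H=\sum_{S\subseteq\{1,\dots,N\}}|S|!\prod_{l\in S}\frac{m_l}N,\qquad I_i=\frac{m_i\,\partial_iH}{T},\qquad T=H+\frac Ns, \tag{7}
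$$
where $\partial_i=\partial/\partial x_i$. Since $H$ is affine in $m_i$, logarithmic differentiation gives
$$
m_i\,\partial_iI_i=I_i-I_i\,\frac{m_i(\partial_iH-N/s^2)}{T}=I_i(1-I_i)+\frac{m_iI_i}{s}\cdot\frac{N/s}{T}.
$$
The last factor is $\mathbb P(Q>0)$. Lemma 1(a) gives the sum of the $\delta_i$. The final bound follows on dividing by $m_i\ge1$. ∎

### Proof of Lemma 4.

Every excursion into $\{Q>0\}$ starts and ends in the state where all servers are busy and nobody waits. So the chain observed while $Q=0$ is the loss system with the same rates and ranking. Write $B=1/H$ for its blocking probability and $I_i^0$ for its idle fractions. By Lemma 1(b),
$$
I_i=\mathbb P(Q=0)\,I_i^0,\qquad \mathbb P(Q=0)=\frac sD,\qquad D=s+NB. \tag{8}
$$

**Proof of (a).** The loss system is a finite irreducible chain, so its stationary distribution is continuous in the rates. By (8), so is $I_i$.

Next, couple the original loss system with the one in which a single rate is raised by $\delta$, starting both empty. They have the same arrivals. Each arrival carries a list of the servers in ranked order, with ties ordered at random, and takes the first idle server on its list. Each server has a Poisson clock, at her original rate, that frees her in both systems. An extra clock of rate $\delta$ frees the accelerated server in the faster system only.

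The busy set of the faster system is always contained in that of the slower one. Indeed, clocks preserve this inclusion, and the server an arrival takes in the faster system is, in the slower system, either already busy or taken by that arrival. The difference in size of the two sets can increase only when the extra clock rings, and then by at most one. It decreases by one whenever an arrival is blocked in the slower system only. With primes denoting the faster system, it follows that
$$
0\le N(B-B')\le\delta .
$$
Since $s'=s+\delta$ and $B'\le B$, the probability $\mathbb P(Q=0)$ does not decrease. Since $D'\ge D$, it increases by at most $\delta/D$.

Finally, the throughput of the loss system is $N(1-B)=\sum_im_i(1-I_i^0)$. Hence $D=\sum_im_iI_i^0\ge1-B$. Also $D\ge B$, so $D\ge1/2$.

**Proof of (b).** In the loss system, record the number of busy servers in the top group and the states of all other servers. This is a Markov chain whose rates do not depend on the ranking within the group. So $B$ and $\mathbb P(Q=0)$ are unchanged, and by (8) it suffices to compare idle fractions in the loss system.

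The group is an Erlang loss system, with offered load $\rho$, say. Let $E_j$ be the Erlang B blocking probability with $j$ servers, and put $u=E_{k-1}$, so that $E_k=\rho u/(k+\rho u)$. The server's busy fractions before and after the change are, respectively,
$$
\frac{\rho(1-E_k)}k=\frac{\rho}{k+\rho u},\qquad \rho(E_{k-1}-E_k)=\frac{\rho\,u\,(k-\rho(1-u))}{k+\rho u}.
$$
We must show that $u(k-\rho(1-u))<1$. This reflects the convexity of the Erlang B formula [11], and can be checked directly. The number $X$ of busy servers in the $(k-1)$-server loss system satisfies $\mathbb E[X]=\rho(1-u)$ and $\mathbb E[X(X-1)]=\rho(\mathbb E[X]-(k-1)u)$. Hence
$$
0<\operatorname{Var}(X)=\rho\big[1-u(k-\rho(1-u))\big],
$$
as required. ∎

### Proof of Theorem 1.

The cap corresponds to $x_i=\epsilon$, and $\gamma'\ge\psi(a)>1/2$. Let
$$
P_\epsilon=1-\frac{ErlC(N,\lambda/\tau)}{1+\epsilon},
$$
which is $\mathbb P(Q=0)$ when all rates equal $\tau$. At that profile, symmetry and Lemma 1(a) give each server the idle fraction $\epsilon/(1+\epsilon)$. So (2) says that her normalized utility is at least $P_\epsilon/(N+1)$.

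**Step 1: Profiles with no server below the cap.** On $[\epsilon,\infty)^N$, routing is Random and $s\ge4$. By Lemma 3, $\partial_iI_i\le1/2<\gamma'$, so each utility is strictly decreasing in the server's own rate on this set. Hence no upward deviation from $(\epsilon,\dots,\epsilon)$ is profitable, and no other profile in this set is an equilibrium.

**Step 2: Downward deviations from the cap.** Suppose server $i$ alone chooses $x_i<\epsilon$. She is then ranked first. Raising $x_i$ to $\epsilon$ with this ranking held fixed produces a homogeneous $M/M/N$ queue, so Lemma 4(a) gives $\mathbb P(Q=0)\le P_\epsilon$. The function $t\mapsto(1+t)/(N+1+t)$ has derivative at most $1/N$. By the equality case of Lemma 1(d),
$$
I_i-\gamma(x_i)\le\frac{P_\epsilon}{N+1}+\frac{x_i}N-\frac{x_i}2\le\frac{P_\epsilon}{N+1}.
$$
The deviation is not profitable. With Step 1, this shows that $(\epsilon,\dots,\epsilon)$ is an equilibrium.

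**Step 3: Profiles with a server below the cap.** Suppose $\min_l x_l<\epsilon$.

If the minimum is attained by a single server $i$, let her lower $x_i$ by some $\delta\in(0,x_i)$. The ranking does not change. By Lemmas 1(d) and 4(a), and since $m_i\le2$, her idle fraction falls by at most
$$
\frac\delta N+\frac2N\cdot2\delta\le\frac\delta2 .
$$
Her effort cost falls by more than $\delta/2$, so the deviation is profitable.

If the minimum is attained by $k\ge2$ servers, let one of them raise her rate by a small $\delta>0$. The ranking changes exactly as in Lemma 4(b). By both parts of Lemma 4, her gain in idle fraction has a strictly positive limit as $\delta\downarrow0$. Her additional effort cost tends to zero, so a small enough deviation is profitable.

In neither case is the profile an equilibrium. ∎

### Proof of Theorem 2.

We first record two Taylor expansions, valid when $n<N\le n+Z\sqrt n$. Since $a=\hat an/N$ and $\hat a\psi'(\hat a)=1+\kappa$,
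$$
1-\psi(a)=(1+\kappa)\frac{N-n}N+O(N^{-1})=O(N^{-1/2}). \tag{9}
$$
Since $\gamma''(0)=a^2c''(a)=\kappa+O(N^{-1/2})$, for $0\le t=O(N^{-1/2})$ we have
$$
\gamma(t)=\psi(a)\,t+\frac\kappa2t^2+O(t^2N^{-1/2}). \tag{10}
$$

**Proof of (i).** Let $x$ be an equilibrium.

**Step 1: Bounds on $y$ and $V$.** Server $i$ can choose a rate arbitrarily close to the lower bound, and her idle fraction is always nonnegative. Hence $I_i\ge\gamma(x_i)\ge\psi(a)x_i$. Lemma 1(a) then gives
$$
s\ge\psi(a)\Big(s+\sum_ix_i^2\Big)=\psi(a)\,(s+y^2+V).
$$
So $\psi(a)<1$, which means $N>n$, and (9) applies. Consequently $y^2+V\le Cs/\sqrt N=Cy$. Both $y$ and $V$ are therefore at most a constant $Y_0$.

**Step 2: The idle time a deviating server keeps.** Let $x'$ be obtained by lowering $x_i$ to some $x_i'>0$. Its coordinate sum $s'$ lies in $[s-x_i,s]$. Put $g=H(x')/\sqrt N$. By Lemma 1(b) and (d),
$$
I_i(x')\ge\frac1{N+1}\cdot\frac{s'H(x')}{s'H(x')+N}\ge\frac{s-x_i}{(N+1)\sqrt N}\cdot\frac{g}{1+yg}.
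$$
The map $g\mapsto g/(1+yg)$ is increasing and $1$-Lipschitz on $[0,\infty)$. By Lemma 2, the last factor is at least $\beta(y)-C\Delta$. This is positive for large $N$, because $\beta$ is bounded away from zero on $[0,Y_0]$.

The bound does not depend on $x_i'$, or on how the policy responds to the deviation. Letting $x_i'\downarrow0$ in the equilibrium condition gives
$$
I_i\ge\gamma(x_i)+\frac{s-x_i}{(N+1)\sqrt N}\big(\beta(y)-C\Delta\big).
$$
Multiply by $m_i\ge1$ and sum over $i$. Using Lemma 1(a) and $\sum_i(s-x_i)=(N-1)s$, and enlarging $C$, we obtain
$$
s\ge\sum_if(x_i)+y\big(\beta(y)-C\Delta\big),\qquad\text{where } f(t)=(1+t)\gamma(t). \tag{11}
$$

**Step 3: The effect of asymmetry.** For large $\lambda$, we have $f''=2\gamma'+(1+t)\gamma''\ge2\psi(a)\ge1$ on $[0,\infty)$. Thus
$$
\sum_if(x_i)\ge Nf(s/N)+\frac V2 .
$$
By (9) and (10),
$$
Nf(s/N)=\psi(a)s+(1+\kappa/2)y^2+O(y^2N^{-1/2}).
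$$
Substitute these into (11) and divide by $y\in(0,Y_0]$. The result is
$$
\sqrt N\,(1-\psi(a))\ge(1+\kappa)z(y)+\frac V{2Y_0}-C\sqrt V\,N^{-1/4}-CN^{-1/2}.
$$
Completing the square in $\sqrt V$ shows that the two terms involving $V$ sum to at least $-\tfrac12C^2Y_0N^{-1/2}$. By (9), we conclude that
$$
N-n\ge z(y)\sqrt N-C\ge z(y)\sqrt n-C .
$$

**Proof of (ii).** We apply Theorem 1 with $\epsilon=y/\sqrt N$. By (9), all its hypotheses other than (2) hold for large $\lambda$. By (9) and (10), the left side of (2) is
$$
\frac{\epsilon}{1+\epsilon}-\gamma(\epsilon)=\frac yN\Big[(1+\kappa)\frac{N-n}{\sqrt N}-\Big(1+\frac\kappa2\Big)y+O(N^{-1/2})\Big].
$$
Let $g=H/\sqrt N$ at the symmetric profile. By Lemmas 1(b) and 2, the right side of (2) is
$$
\frac1{N+1}\cdot\frac{yg}{1+yg}\le\frac yN\big[\beta(y)+CN^{-1/2}\big].
$$
So (2) holds whenever $N-n\ge z(y)\sqrt N+C$, for a suitable $C$. Since $\sqrt N\le\sqrt n+Z/2$ and $z$ is bounded on $[0,Y]$, we may replace $\sqrt N$ by $\sqrt n$ after enlarging $C$. ∎

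### Proof of Corollary 1.

Since $G'=1+yG$, we have $\beta'=1-y\beta-\beta^2$. So $w(y)=y+\beta(y)$ satisfies $w'=2-\beta w\ge2-w^2$ for $y\ge0$. Thus $w$ is increasing wherever $w<\sqrt2$. As $w(0)=\sqrt{\pi/2}<\sqrt2$, it follows that $w(y)\ge w(0)$ for all $y\ge 0$. Therefore
$$
z(y)\ge z(0)=\frac{\sqrt{\pi/2}}{1+\kappa}.
$$
Apply Theorem 2 with $Y=1$ and $Z=z(0)+1$. Part (i) gives the lower bound. Part (ii), with $y=4/\sqrt N$, gives the upper bound, since then $z(y)\sqrt n=z(0)\sqrt n+O(1)$. ∎

## PROOFS FROM SECTION 4

### Proof of Theorem 3.

With $g=H/\sqrt N$, Lemma 1(b) reads
$$
\mathbb E[Q]=\Big(1+\frac y{\sqrt N}\Big)\frac{\sqrt N}{y(1+yg)},\qquad \mathbb P(Q>0)=\frac1{1+yg}. \tag{12}
$$

**Lower bound.** Consider any staffing level, routing policy, and equilibrium. If $N>n+(K/c_S)\sqrt n$, then the staffing cost alone exceeds $c_Sn+K\sqrt n$.

Otherwise, Theorem 2(i) applies with $Z=K/c_S$. Then $N>n$, the quantities $y$ and $V$ are bounded, and Lemma 2 gives $g\le G(y)+CN^{-1/2}$. The map $g\mapsto1/(y(1+yg))$ is decreasing and $1$-Lipschitz on $[0,\infty)$. So (12) yields
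$$
\mathbb E[Q]\ge\sqrt N\,\frac{\alpha(y)}y-C\ge\sqrt n\,\frac{\alpha(y)}y-C .
$$
Combining this with the bound on $N$ in Theorem 2(i),
$$
c_SN+\overline w\,\mathbb E[Q]\ge c_Sn+\Big(c_Sz(y)+\overline w\frac{\alpha(y)}y\Big)\sqrt n-C\ge c_Sn+K\sqrt n-C .
$$

**Upper bound.** Let $b$ be the constant of Theorem 2 for $Y=\hat y$ and $Z=z(\hat y)+1$. For large $\lambda$, Theorem 2(ii) applies to $N^\lambda$ and $y=\hat y$. This proves (i).

In this equilibrium $V=0$, so Lemma 2 gives $g=G(\hat y)+O(n^{-1/2})$. Since $\sqrt{N^\lambda}=\sqrt n+O(1)$, (12) gives $\mathbb E[Q]=\sqrt n\,\alpha(\hat y)/\hat y+O(1)$. The cost is therefore $c_Sn+K\sqrt n+O(1)$. With the lower bound, this proves the expansion of $\mathcal C^{opt,\lambda}$ and (ii).

Finally, $\lambda/\tau^\lambda=N^\lambda-\hat y\sqrt{N^\lambda}+O(1)$, which gives the staffing relation in (iii). The delay probability is $(1+\hat y/\sqrt{N^\lambda})\,\mathbb P(Q>0)$, and it tends to $\alpha(\hat y)$ by (12). ∎

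### Proof of Theorem 4.

The action sets are open, and the utilities are differentiable by (7). So every equilibrium satisfies $\partial_iI_i=\gamma'(x_i)$ for all $i$. By Lemma 3, this is
$$
\psi(\mu_i)=I_i(1-I_i)+\delta_i,\qquad\text{where }\sum_i\delta_i=\mathbb P(Q>0). \tag{13}
$$

**Step 1: A lower bound on staffing.** Put $u_i=1-I_i\in(0,1)$ and $\nu_i=\max\{a^\star,\psi^{-1}(u_i(1-u_i))\}$. By (1), $u_i\nu_i\le a^\star$. If $\mu_i>\nu_i$, then (13) gives
$$
\delta_i\ge\psi(\mu_i)-\psi(\nu_i)\ge c'(a^\star)(\mu_i-\nu_i).
$$
In all cases, therefore, $u_i\mu_i\le a^\star+\delta_i/c'(a^\star)$. Since $\sum_iu_i\mu_i=\lambda$, every equilibrium satisfies
$$
N\ge\frac\lambda{a^\star}-\frac{\mathbb P(Q>0)}{\psi(a^\star)}. \tag{14}
$$

**Step 2: Queues are exponentially small.** Consider an equilibrium with $N\le L\lambda$. By (14), $N$ is of order $\lambda$. By (13), $\psi(\mu_i)\le5/4$, so $m_i\le\overline m:=L\psi^{-1}(5/4)$.

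Let $\sigma=\psi(1/L)/4$, which is less than $1$ by (1). Since $\mu_i>1/L$, Lemma 1(a) and (13) give, for large $\lambda$,
$$
s\ge\sum_iI_i\ge N\psi(1/L)-1\ge2\sigma N .
$$
For $j\le\sigma N/\overline m$, we thus have $d_j\ge N+s-j\overline m\ge(1+\sigma)N$. Lemma 1(c) gives $H\ge(1+\sigma)^{\lfloor\sigma N/\overline m\rfloor}$, and Lemma 1(b) gives
$$
\mathbb P(Q>0)\le\mathbb E[Q]\le C/H .
$$
For a small enough $\eta>0$, this proves the bound in (i). Combined with (14), it also proves the nonexistence claim in (ii).

**Step 3: Symmetry.** In the same equilibrium, fix $i\ne j$. By (7), $H=A_0+A_1(m_i+m_j)+A_2m_im_j$, where
$$
A_r=N^{-r}\sum_{S\not\ni i,j}(|S|+r)!\prod_{l\in S}\frac{m_l}N>0 .
$$
Differentiating (7) gives
$$
T^2\,\partial_iI_i=(A_1+A_2m_j)\Big(A_0+\frac Ns+A_1m_j+\frac N{s^2}m_i\Big).
$$
Exchanging $i$ and $j$ and subtracting,
$$
T^2(\partial_jI_j-\partial_iI_i)=(m_i-m_j)\Big[A_1\Big(A_1-\frac N{s^2}\Big)+A_2\Big(A_0+\frac Ns\Big)+A_1A_2(m_i+m_j)\Big].
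$$
Now $NA_1\ge\sum_{k=0}^{N-2}\binom{N-2}{k}k!\,N^{-k}$. This tends to infinity with $N$, because each fixed term tends to $1$. On the other hand, $N^2/s^2\le(2\sigma)^{-2}$. So the bracket is positive for large $\lambda$.

If $m_i>m_j$, it follows that $\gamma'(x_j)=\partial_jI_j>\partial_iI_i=\gamma'(x_i)$, contradicting the convexity of $\gamma$. This completes (i).

**Step 4: Existence.** Let $\lambda/a^\star\le N\le L\lambda$, so that $a\le a^\star$. At a common rate $\mu$, condition (13) becomes
$$
\psi(\mu)=\frac a\mu\Big(1-\frac a\mu\Big)+\frac{\mathbb P(Q>0)}N, \tag{15}
$$
which is the symmetric first order condition of [7].

Let $u^\star$ attain the maximum in (1). At $\mu=a/u^\star$, the left side of (15) is at most $\psi(a^\star/u^\star)=u^\star(1-u^\star)$, and so is smaller than the right side. At $\mu=\psi^{-1}(2)$, it is larger. By continuity, (15) has a solution with $N\mu/\lambda\ge1/u^\star>1$ and $\mu\le\psi^{-1}(2)$.

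We now use [7, Lemma 1]. It states that solutions $\mu^\lambda$ of (15) for staffing levels $N^\lambda$ are equilibria for all large $\lambda$, provided that $\liminf N^\lambda\mu^\lambda/\lambda>1$ and $\limsup\mu^\lambda<\infty$. These conditions hold for every choice of staffing levels in the stated range. Hence there is no sequence of pairs $(\lambda,N)$ in this range, with $\lambda\to\infty$, along which existence fails. This completes (ii).

**Step 5: Optimal staffing.** By (i) and (ii), staffing $\lceil\lambda/a^\star\rceil$ servers gives an equilibrium whose waiting cost is less than $c_S$ when $\lambda$ is large. Every larger staffing level therefore costs more. The lower bound in (iii) is the nonexistence claim in (ii). ∎
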